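\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{Exact strong converse exponent for the classical capacity of bosonic Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact exponential rate at which the best probability of correct decoding vanishes when classical messages are sent above capacity over a memoryless bosonic Gaussian channel. The result covers every nonconstant Gaussian channel on finitely many modes, phase-sensitive or not, and every positive-definite quadratic Hamiltonian. It concerns unassisted codes without feedback whose codewords, which may be entangled and non-Gaussian, obey an energy cutoff proportional to the block length. The exponent is a single-letter optimization over two covariance matrices and two scalars, and it is positive exactly above the classical capacity. The converse bound holds at every block length. We also find the exponent when a prescribed weight of the codebook may exceed the cutoff, and the limiting success probability when only the mean energy is constrained.
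\end{abstract}

\section{Introduction}

The classical capacity of a quantum channel \cite{Hol98,SW97} tells us at which rates reliable communication is possible. It does not tell us how badly communication fails at the other rates. A strong converse asserts that the success probability then tends to zero. A finer question asks for the \emph{strong converse exponent}, the exponential rate at which the success probability of the best code decays. To answer it, one needs both a bound on all codes and a family of codes that meets the bound.

This exponent is known for discrete memoryless channels \cite{Arimoto,DK}. For finite-dimensional classical-quantum channels, the strong converse was proved in \cite{ON99,W99} and the exponent was found in \cite{MO}. Strong converses for special channels with quantum inputs follow from the additivity of R\'enyi quantities \cite{KW09,WWY,Fang}. An exponential strong converse is now available for every finite-dimensional channel \cite{CT,BT}, although the quantities involved are in general regularized over arbitrarily many channel uses.

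Optical channels are infinite-dimensional, and their inputs must be limited in energy. Wilde and Winter \cite{WW} showed for the pure-loss channel that the strong converse fails under a mean photon-number constraint. They also showed that it holds under an \emph{occupation constraint}, which allows only a vanishing weight $\delta$ of the codebook to lie above a photon-number cutoff. Bardhan, Garc\'{\i}a-Patr\'on, Wilde, and Winter \cite{BGWW} extended the second result to all single-mode phase-insensitive Gaussian channels. Above capacity, their bound for $n$ channel uses has the form
\begin{equation}
\ps\leq e^{-nc_1}+e^{-nc_2}+2\sqrt{\delta+2\sqrt{\delta}+o(1)},\qquad c_1,c_2>0. \label{eq:old}
\end{equation}
They left phase-sensitive channels as an open problem.

There has been much recent progress on such channels. Adesso, Lami, and Giovannetti \cite{ALG} found the capacity of every single-mode Gaussian channel. For these channels, and for correlated-noise models that reduce to them, they also proved an exponential strong converse under a strict cutoff, with explicit bounds on the exponent. Gao and Adesso found the capacity of every multimode Gaussian channel \cite{GA1} and proved that Gaussian inputs minimize its output R\'enyi entropies of order at least one \cite{GA2}. In another direction, second-order rates for phase-insensitive channels are studied in \cite{WRG,PNF}. We know of no determination of the strong converse exponent for general phase-sensitive channels, even on one mode.

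Here we determine this exponent for every nonconstant Gaussian channel $\G$ on finitely many modes and every positive-definite quadratic Hamiltonian $H$. At rate $R>0$ and energy $N>0$ per use, it is
\begin{align}
\Esc(R,N)&\equiv\sup_{0<\beta<1,\ \lambda>0}\left[\beta R-\lambda N-\Psi(\beta,\lambda)\right],\label{eq:Esc}\\
\Psi(\beta,\lambda)&\equiv\inf_{\sigma}\max_{\psi}\ \log\left\Vert\sigma^{-\beta/2}\,\G\!\left(e^{-\lambda H/2}|\psi\rangle\langle\psi|e^{-\lambda H/2}\right)\sigma^{-\beta/2}\right\Vert_{1/(1-\beta)}.\label{eq:Psi}
\end{align}
The pure input $\psi$ and the output state $\sigma$ are centered Gaussian states for \emph{one} use of the channel. Section~\ref{sec:norms} gives the precise range of $\sigma$. We prove that every unassisted code of rate at least $R$, with weight at most $\delta$ above the energy $nN$, satisfies
\begin{equation}
\ps\leq\left(e^{-n\Esc(R,N)/2}+\sqrt{\delta}\right)^{2}\label{eq:new}
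\end{equation}
for every $n$. We show that the best codes meet this bound to first order in the exponent, and that $\Esc(R,N)>0$ exactly when $R$ exceeds the capacity. Thus \eqref{eq:new} removes the restrictions on the channel in \eqref{eq:old}, and it replaces the bounds of \cite{BGWW,ALG} by the optimal exponent.

The converse follows the R\'enyi method of \cite{Arimoto,KW09,WWY} and uses a Gaussian optimizer theorem of the kind proved in \cite{GA2}. The main task is to show that a Gaussian $\sigma$ loses nothing. For this we prove that the optimal $\psi$ is unique, use uniqueness to extract a Gaussian ensemble from a nearly optimal $\sigma$, and turn the ensemble into codes that obey the cutoff exactly.

Section~\ref{sec:prelim} collects the facts about Gaussian channels that we need and defines $\Psi$ precisely. Section~\ref{sec:main} proves the main theorem and its corollaries. Section~\ref{sec:conclusion} lists some open questions.

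\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $S(\rho)$ for the von Neumann entropy, $D(\rho\Vert\sigma)$ for the relative entropy, and $\Vert\cdot\Vert_p$ for the Schatten norm. See \cite{Weed,Folland} for background on Gaussian states and the Bargmann representation.

\subsection{Multimode Gaussian channels}

The quadratures $\hat r$ of a bosonic system obey $[\hat r_j,\hat r_k]=i\Omega_{jk}$. We denote the covariance matrix of $\rho$ by $V_\rho$, with the vacuum having covariance $I/2$, and the displacement by $x$ by $D_x$. A state is \emph{centered} if its mean is zero and \emph{faithful} if it has no kernel. By Williamson's theorem, a Gaussian state is a product of thermal states up to a Gaussian unitary. Its positive powers are therefore multiples of Gaussian states.

A Gaussian channel $\G$ from a system $A$ of $d_A$ modes to a system $B$ of $d_B$ modes acts on means and covariances by
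\begin{equation}
x\longmapsto Xx,\qquad V\longmapsto XVX^{T}+Y,
\end{equation}
where $Y+\frac{i}{2}(\Omega-X\Omega X^T)\geq0$. We have omitted a fixed output displacement, which plays no role. We assume throughout that the channel is nonconstant, that is, $X\neq0$. The input energy is measured by
\begin{equation}
H=\sum_{j=1}^{d_A}h_j\,\hat a_j^{\dagger}\hat a_j,\qquad h_j>0.\label{eq:H}
\end{equation}
Any positive-definite quadratic Hamiltonian, shifted to have ground energy zero, takes this form after a Gaussian unitary that can be absorbed into $\G$.

\subsubsection{Examples}

The setting of \cite{BGWW} is $d_A=d_B=1$, $X=\sqrt{\tau}I$, $Y=\nu I$, and $H=\hat a^\dagger\hat a$. The general definition also includes attenuators and amplifiers with squeezed environments, noise in a single quadrature, and multimode links with crosstalk and correlated noise.

\subsubsection{Structural decompositions}

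Every Gaussian channel has the form $\G(\rho)=\Tr_E W\rho W^{\dagger}$, where the isometry $W$ appends finitely many vacuum modes and applies a symplectic Gaussian unitary \cite{CEGH}.

Suppose that $\G(e^{-\lambda H})$ is not faithful. After a Gaussian unitary, some output modes are then in the vacuum for the faithful input $e^{-\lambda H}$, and hence for every input. Discarding them changes no success probability. We always take $\G$ with these modes removed, so that $\G(e^{-\lambda H})$ is faithful for all $\lambda>0$.

A \emph{Gaussian vector} is one whose Bargmann function is $c\exp(\frac12z^TZz+v^Tz)$, with $c\neq0$ and $Z$ complex symmetric. Such a function lies in the Fock space exactly when $\Vert Z\Vert_\infty<1$, and the vector is centered when $v=0$. Two Gaussian vectors with the same $Z$ differ by a displacement and a scalar. We call $K:\Hs_A\to\Hs_B\otimes\Hs_E$ a \emph{centered Gaussian operator} if
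\begin{equation}
\langle\zeta,K\psi\rangle=\langle\bar\psi\otimes\zeta,\Gamma\rangle\label{eq:kernel}
\end{equation}
for a centered Gaussian vector $\Gamma$ on $ABE$, where the bar denotes conjugation in the Fock basis. Such a $K$ is Hilbert--Schmidt. The wave function of $\Gamma$ is a Schwartz function, so the ranges of $K$ and $K^\dagger$ consist of Schwartz vectors.

\subsubsection{Classical capacity}

A \emph{Gaussian ensemble} consists of a pure Gaussian state $\varphi$ displaced by a Gaussian random vector. Write $\bar\varphi$ for its average state. Gao and Adesso \cite[Theorem~6]{GA1} proved that the classical capacity at mean energy $N$ is
\begin{equation}
C(N)=\sup\left\{S(\G(\bar\varphi))-S(\G(\varphi)):\Tr H\bar\varphi\leq N\right\},\label{eq:capacity}
\end{equation}
with the supremum over Gaussian ensembles. In particular, $C$ is finite, nondecreasing, and concave. This result is used only in the two corollaries.

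We also use the random coding theorem in the following form \cite{Hol98b,HN}. Let $\{\mu,\rho_x\}$ be an ensemble whose average $\bar\rho$ has finite entropy. Draw product codewords with independent letters from $\mu$, at a rate below $S(\bar\rho)-\Ex S(\rho_x)$. Then there are decoders whose expected average error tends to zero.

\subsection{Schatten norms and R\'enyi divergences}\label{sec:norms}

For $\xi\in\Hs_B\otimes\Hs_E$, let $\Vert\xi\Vert_p$ be the $\ell_p$ norm of its Schmidt coefficients. Thus $\Vert\xi\Vert_p^2=\Vert\xi_B\Vert_{p/2}$, where $\xi_B=\Tr_E|\xi\rangle\langle\xi|$. Put $\Vert K\Vert_{2\to p}=\sup_{\Vert\psi\Vert=1}\Vert K\psi\Vert_p$.

If $\tau$ and $\rho$ are centered Gaussian states and $\tau$ is faithful, then (cf.\ \cite{SLW})
\begin{equation}
\Tr[\tau^{-1}\rho]=\begin{cases}\det(V_\tau+i\Omega/2)\,\det(V_\tau-V_\rho)^{-1/2}&\text{if }V_\tau>V_\rho,\\ +\infty&\text{otherwise.}\end{cases}\label{eq:trace}
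\end{equation}
To check this, take $\tau$ thermal with mean photon numbers $n_j$. Then $\tau^{-1}=\prod_j(n_j+1)\,\Ex[e^{z\cdot\hat a^\dagger}e^{\bar z\cdot\hat a}]$, where the $z_j$ are independent circular Gaussians with $\Ex|z_j|^2=1/n_j$. The positive operator in brackets has expectation $\exp[\frac12u^T(V_\rho-I/2)u]$ in $\rho$, with $u=\sqrt2(\operatorname{Re}z,\operatorname{Im}z)$. Integrating over $z$ gives \eqref{eq:trace}.

Given $0<\beta<1$ and $\lambda>0$, set
\begin{equation}
\alpha=\frac1{1-\beta},\qquad\theta=e^{-\lambda H},\qquad b(\sigma)=\log\Tr[\sigma^{-\beta}\G(\theta)]\geq0 .
\end{equation}
A faithful centered Gaussian state $\sigma$ on $B$ is \emph{admissible} if $b(\sigma)<\infty$. Let $V_0$ be the covariance of $\G(\theta)/\Tr\theta$. By \eqref{eq:trace}, admissibility is the matrix inequality
\begin{equation}
V_\tau>V_0,\qquad\text{where }\tau=\sigma^\beta/\Tr\sigma^\beta.\label{eq:admissible}
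\end{equation}
In \eqref{eq:Psi}, $\sigma$ ranges over admissible states and $\psi$ over centered Gaussian unit vectors.

For admissible $\sigma$, define
\begin{equation}
K_\sigma=(\sigma^{-\beta/2}\otimes I)W\theta^{1/2},\qquad F(\sigma)=2\log\Vert K_\sigma\Vert_{2\to2\alpha}.
\end{equation}
Then $K_\sigma$ is a centered Gaussian operator. Indeed, $W\theta^{1/2}$ is one, $\sigma^{-\beta/2}$ rescales the Bargmann variables of the normal modes of $\sigma$, and $\Vert K_\sigma\Vert_2^2=e^{b(\sigma)}$ is finite. Moreover, $K_\sigma$ is continuous in $V_\sigma$ in the Hilbert--Schmidt norm. Its norm is continuous by \eqref{eq:trace}, and its weak limits are identified by the equation $\sigma^{\beta/2}K_\sigma=W\theta^{1/2}$.

The quantity optimized in \eqref{eq:Psi} equals
\begin{equation}
2\log\Vert K_\sigma\psi\Vert_{2\alpha}=\beta\widetilde D_\alpha(\G(\varphi)\Vert\sigma)-\log\Tr[e^{\lambda H}\varphi],
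\end{equation}
where $\varphi$ is the pure state obtained by normalizing $\theta^{1/2}\psi$, and $\widetilde D_\alpha$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. Both terms are explicit functions of covariance matrices, the first by \cite{SLW} and the second by \eqref{eq:trace}.

\section{Strong converse exponent for all Gaussian channels}\label{sec:main}

Two remarks explain the choice of constraint and of method.

\begin{itemize}
\item Under a mean-energy constraint, the sender can mix a good code of high energy with the vacuum, and the success probability need not decay \cite{WW}. We therefore use the occupation constraint of \cite{WW,BGWW}. Corollary~\ref{cor:mean} returns to the mean-energy constraint.
\item The proof in \cite{BGWW} bounds the size of the output space and the output entropy separately. For a phase-sensitive channel at low energy, this separation already overestimates the capacity, because the squeezing that minimizes the entropy costs energy \cite{ALG}. The operator $K_\sigma$ keeps the size, the entropy, and the energy in a single norm.
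\end{itemize}

A code for $n$ uses consists of density operators $\rho_1,\dots,\rho_M$ on $A^n$ and positive operators $\Lambda_m$ on $B^n$ with $\sum_m\Lambda_m\leq I$. Its success probability is $\ps=\frac1M\sum_m\Tr[\Lambda_m\G^{\otimes n}(\rho_m)]$. Let $H_n$ be the total energy of the $n$ inputs, and let $\Pi_L$ project onto $\{H_n\leq L\}$. The \emph{occupation constraint} with parameters $N$ and $\delta$ is
\begin{equation}
\frac1M\sum_m\Tr[\Pi_{nN}\rho_m]\geq1-\delta.\label{eq:constraint}
\end{equation}
We write $P^*(n,M,L)$ for the supremum of $\ps$ over codes whose codewords are supported on the range of $\Pi_L$.

We begin by identifying the inputs that attain $F(\sigma)$. Gaussian optimality and multiplicativity for Schatten norms were obtained by Gao and Adesso \cite{GA2}, and we do not claim those parts of the next lemma as new. We give a full proof because we also need uniqueness. It combines Lieb's rotation of two copies \cite{Lieb} with the comparison of second variations used by Gour and Friedland \cite{GF} and Gour and Kemp \cite{GK} to prove local additivity.

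\begin{lemma}\label{lem:opt}
Let $K$ be a centered Gaussian operator and let $2<p<\infty$. Up to a phase, exactly one unit vector attains $\Vert K\Vert_{2\to p}$, and it is a centered Gaussian vector. For two such operators, $\Vert K_1\otimes K_2\Vert_{2\to p}=\Vert K_1\Vert_{2\to p}\Vert K_2\Vert_{2\to p}$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a scalar inequality.} For $s,t\geq0$, and by continuity where a denominator vanishes, put
\begin{equation}
k_\pm(s,t)=\frac{s^{p-1}\pm t^{p-1}}{s\pm t},\qquad\ell(s,t)=\frac{k_+(s,t)+k_-(s,t)}2=\frac{s^p-t^p}{s^2-t^2}.
\end{equation}
Then $k_+\leq\max(s,t)^{p-2}\leq k_-$. We claim that
\begin{equation}
k_-(ss',tt')\leq\ell(s,t)\,\ell(s',t'),\label{eq:scalar}
\end{equation}
and that, if the right side is nonzero, equality requires $s=s'=0$ or $t=t'=0$.

Suppose first that all four numbers are positive. Write $s/t=e^{2x}$, $s'/t'=e^{2y}$, and $w=x+y$. After division by $(sts't')^{(p-2)/2}$, the left side is $\sinh((p-1)w)/\sinh w$ and the right side is $h(x)h(y)$, where $h(x)=\sinh(px)/\sinh(2x)$. We have $(\log h)''=4/\sinh^2(2x)-p^2/\sinh^2(px)\geq0$, so
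\begin{equation}
h(x)h(y)\geq h(w/2)^2=\frac{\sinh((p-1)w)}{\sinh w}+\frac{\sinh^2((p-2)w/2)}{\sinh^2w}.
\end{equation}
The last term is positive, also at $w=0$. If one of the four numbers vanishes, we may assume by symmetry that $s=0$. The claim then follows because $\ell(s',t')\geq(t')^{p-2}$, with equality only for $s'=0$.

\emph{Step 2: maximizers are centered.} Scale $K$ so that $\Vert K\Vert_{2\to p}=1$. A maximizer $\psi$ exists because $K$ is compact. Write the Schmidt decomposition and its dual as
\begin{equation}
\xi=K\psi=\sum_is_i\,e_i\otimes f_i,\qquad\zeta=\sum_is_i^{p-1}e_i\otimes f_i .
\end{equation}
H\"older's inequality gives $|\langle\zeta,K\phi\rangle|\leq\Vert\phi\Vert$, while $\langle\zeta,K\psi\rangle=1$. Hence $K^\dagger\zeta=\psi$. It follows that $\psi$, $\xi$, and the $e_i,f_i$ with $s_i>0$ are Schwartz vectors.

For each mode $j$ of $ABE$, let $c_j=\langle\bar\psi\otimes\zeta,\hat a_j\Gamma\rangle$. This equals $\langle\bar\psi,\hat a_j\bar\psi\rangle$, $\sum_is_i^p\langle e_i,\hat a_je_i\rangle$, or $\sum_is_i^p\langle f_i,\hat a_jf_i\rangle$, according as $j$ belongs to $A$, $B$, or $E$. In each case, replacing $\hat a_j$ by $\hat a_j^\dagger$ gives $\bar c_j$. The identity $\hat a_j\Gamma=\sum_lZ_{jl}\hat a_l^\dagger\Gamma$ therefore yields $c=Z\bar c$. Since $\Vert Z\Vert_\infty<1$, we get $c=0$. So every maximizer has mean zero.

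\emph{Step 3: the second variation.} Complete the $e_i$ and the $f_j$ to orthonormal bases, assigning $s=0$ to the added vectors, and regard vectors on $BE$ as matrices in these bases. We show that
\begin{equation}
\sum_{i,j}\ell(s_i,s_j)\,|(K\phi)_{ij}|^2\leq\Vert\phi\Vert^2\qquad\text{for all }\phi\perp\psi.\label{eq:levi}
\end{equation}
For finite square matrices, the divided-difference formula \cite[Ch.~V]{Bhatia}, applied to the Hermitian dilation and the $C^2$ function $|t|^p$, gives the second-order term of $\Vert\xi+v\Vert_p^p$ as
\begin{equation}
\frac p8\sum_{i,j}\left[k_-(s_i,s_j)|v_{ij}+\bar v_{ji}|^2+k_+(s_i,s_j)|v_{ij}-\bar v_{ji}|^2\right].
\end{equation}
Replace $v$ by $zv$ and average over the phase of $z$. The first-order term disappears, and the second-order term becomes $\frac p2|z|^2\sum_{i,j}\ell(s_i,s_j)|v_{ij}|^2$.

Now let $v=K\phi$. Choose finitely many rows and columns, taking $e_i$ and $f_i$ together whenever $s_i>0$. By pinching, $\Vert\xi+zv\Vert_p^p$ is at least the sum of the contributions of this block and of the complementary block. The formula above applies to the first block, padded with zeros if necessary. By convexity, the phase average for the second block is at least its value at $z=0$. Hence
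\begin{equation}
1+\frac p2|z|^2\sum_{\text{block}}\ell(s_i,s_j)|v_{ij}|^2+o(|z|^2)\leq\left(1+|z|^2\Vert\phi\Vert^2\right)^{p/2}.
\end{equation}
Letting $z\to0$ and then enlarging the block proves \eqref{eq:levi}.

Write the left side of \eqref{eq:levi} as $\langle\phi,T\phi\rangle$, so that $0\leq T\leq I$ on $\psi^\perp$. Split $T=T_0+T_1+T_2$, where $T_0$ collects the terms with $s_i,s_j>0$, $T_1$ those with $s_i=0<s_j$, and $T_2$ those with $s_j=0<s_i$.

\emph{Step 4: rotating two maximizers.} Let $\psi'$ be a maximizer, possibly equal to $\psi$, and mark the associated objects with primes. On two copies of any of our systems, $J=i\sum_j(\hat a_j^\dagger\otimes\hat a_j-\hat a_j\otimes\hat a_j^\dagger)$ generates the real rotations that mix the copies. The vector $\Gamma\otimes\Gamma$ is invariant under these rotations, so $K\otimes K$ intertwines $J_A$ with $J_B+J_E$. Put
\begin{equation}
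u=J_A(\psi\otimes\psi'),\qquad v=(J_B+J_E)(\xi\otimes\xi'),\qquad w=(J_B+J_E)(\zeta\otimes\zeta').
\end{equation}
The vector $w$ is well defined, because $\zeta$ is obtained from the Schwartz vector $\xi$ by a bounded operator on $E$, and also by one on $B$. We have $v=(K\otimes K)u$ and $(K\otimes K)^\dagger w=u$, so $\Vert u\Vert^2=\langle w,v\rangle$. By Step~2, $u\in\psi^\perp\otimes\psi'^\perp$. We will show that $u=0$.

In the product bases, let $r_\mu=s_is'_k$ for $\mu=(i,k)$. Then
\begin{equation}
v_{\mu\nu}=(J_B)_{\mu\nu}r_\nu+r_\mu(J_E)_{\nu\mu},\qquad w_{\mu\nu}=(J_B)_{\mu\nu}r_\nu^{p-1}+r_\mu^{p-1}(J_E)_{\nu\mu},
\end{equation}
where a term with a vanishing factor $r$ is omitted. If $r_\mu r_\nu=0$, this gives $w_{\mu\nu}=k_-(r_\mu,r_\nu)v_{\mu\nu}$. If $r_\mu r_\nu>0$, the self-adjointness of $J_B$ and $J_E$ gives
\begin{equation}
w_{\mu\nu}\pm\bar w_{\nu\mu}=k_\pm(r_\mu,r_\nu)\,(v_{\mu\nu}\pm\bar v_{\nu\mu}).
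\end{equation}
Using in turn $k_+\leq k_-$, \eqref{eq:scalar}, and \eqref{eq:levi}, we obtain
\begin{equation}
\Vert u\Vert^2=\langle w,v\rangle\leq\sum_{\mu,\nu}k_-(r_\mu,r_\nu)|v_{\mu\nu}|^2\leq\langle u,(T\otimes T')u\rangle\leq\Vert u\Vert^2 .
\end{equation}
So equality holds throughout. The last equality gives $(T\otimes I)u=(I\otimes T')u=u$. The equality case of \eqref{eq:scalar} gives $(T_a\otimes T'_b)u=0$ unless $a=b\neq0$. The vectors $u_a=(T_a\otimes T_a')u$, for $a=1,2$, therefore satisfy
\begin{equation}
u=u_1+u_2,\qquad u_a=(I\otimes T_a')u,\qquad(T_a\otimes I)u_a=u_a .
\end{equation}

Suppose that $u_1\neq0$. Contracting its second factor with a suitable vector gives $\phi\neq0$ with $T_1\phi=\phi$. By the form of $u$, we have $\phi=\hat c\psi$ for a linear combination $\hat c$ of the $\hat a_j$ and $\hat a_j^\dagger$. Let $O=\sum_js_j^{p-2}|f_j\rangle\langle f_j|$, so that $\Vert O\Vert_{p/(p-2)}=1$ and $(I\otimes O)\xi=\zeta$. Put $\psi_z=\psi+z\phi$. Since $\langle\zeta,K\phi\rangle=\langle\psi,\phi\rangle=0$, H\"older's inequality gives
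\begin{equation}
\Vert K\psi_z\Vert_p^2\geq\langle K\psi_z,(I\otimes O)K\psi_z\rangle\geq1+|z|^2\langle\phi,T_1\phi\rangle=\Vert\psi_z\Vert^2 .
\end{equation}
Thus every $\psi_z$ is a multiple of a maximizer, and Step~2 forces $\langle\psi_z,\hat c\psi_z\rangle=0$ for all $z$. But the coefficient of $\bar z$ in this polynomial is $\Vert\phi\Vert^2\neq0$. Hence $u_1=0$. Exchanging $B$ and $E$ gives $u_2=0$.

\emph{Step 5: uniqueness and products.} Let $\Phi$ and $\Phi'$ be the Bargmann functions of $\psi$ and $\psi'$. On small open sets where they do not vanish, the equation $u=0$ reads
\begin{equation}
z\cdot\nabla\log\Phi'(z')=z'\cdot\nabla\log\Phi(z).
\end{equation}
Fixing a basis of values of $z'$ shows that $\nabla\log\Phi(z)=Z_0z$ for a constant matrix $Z_0$, which is symmetric because it is a Hessian. Then also $\nabla\log\Phi'(z')=Z_0z'$. So both functions are multiples of $\exp(\frac12z^TZ_0z)$, which proves the first assertion.

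For the second we use a parity symmetry, as in \cite{GA1}. The operator $K_1\otimes K_2$ is centered Gaussian. It intertwines the parity of $A_1$ with the product of the parities of $B_1$ and $E_1$, which preserves Schmidt coefficients. Its unique maximizer is therefore invariant, up to a phase, under the parity of $A_1$. So its matrix $Z_0$ is block diagonal, and the maximizer is a product vector.
\end{IEEEproof}

\bigskip
Lemma~\ref{lem:opt} shows that $\Psi(\beta,\lambda)=\inf_\sigma F(\sigma)$, with the infimum over admissible states. The converse bound now follows as in \cite{WWY}.

\begin{lemma}\label{lem:converse}
For all $n,M\geq1$, $L\geq0$, $0<\beta<1$, and $\lambda>0$,
\begin{equation}
P^*(n,M,L)\leq M^{-\beta}e^{\lambda L+n\Psi(\beta,\lambda)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By linearity we may take the codewords to be pure. A unit vector in the range of $\Pi_L$ can be written as $e^{-\lambda H_n/2}\psi_m$ with $\Vert\psi_m\Vert^2\leq e^{\lambda L}$. Let $\sigma$ be admissible and $\sigma_n=\sigma^{\otimes n}$. H\"older's inequality and Lemma~\ref{lem:opt} give
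\begin{equation}
\Tr[\Lambda_m\G^{\otimes n}(\rho_m)]\leq\Vert\sigma_n^{\beta/2}\Lambda_m\sigma_n^{\beta/2}\Vert_{1/\beta}\,\Vert K_\sigma^{\otimes n}\psi_m\Vert_{2\alpha}^2\leq(\Tr\sigma_n\Lambda_m)^\beta e^{\lambda L+nF(\sigma)}.
\end{equation}
The last step also uses the Araki--Lieb--Thirring inequality \cite{Araki}, in the form $\Tr(\sigma_n^{\beta/2}\Lambda_m\sigma_n^{\beta/2})^{1/\beta}\leq\Tr\sigma_n\Lambda_m^{1/\beta}$, and $\Lambda_m^{1/\beta}\leq\Lambda_m$. By concavity, $\frac1M\sum_m(\Tr\sigma_n\Lambda_m)^\beta\leq M^{-\beta}$. Now take the infimum over $\sigma$.
\end{IEEEproof}

\bigskip
To meet this bound, we need nearly optimal inputs whose outputs, after a suitable tilting, average to nearly $\sigma$. The infimum of $F$ may be approached only at the boundary of the set \eqref{eq:admissible}, so we add $b(\sigma)$ as a logarithmic barrier. The derivative of the barrier then supplies the distribution of the displacements.

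\begin{lemma}\label{lem:ensemble}
Fix $0<\beta<1$, $\lambda>0$, and $\eta>0$, and write $\Psi=\Psi(\beta,\lambda)$. There are an admissible state $\sigma$, a centered Gaussian unit vector $\psi$, and a centered Gaussian probability measure $\mu$ on $\mathbb R^{2d_A}$ such that the vectors $\psi_x=D_x\psi$ satisfy
\begin{equation}
\G\!\left(\theta^{1/2}|\psi_x\rangle\langle\psi_x|\theta^{1/2}\right)=e^{f(x)}\,\sigma^{\beta/2}\rho_x^{1-\beta}\sigma^{\beta/2}.\label{eq:tilt}
\end{equation}
Here $f$ is a real quadratic polynomial, and $\rho_x$ is a fixed centered Gaussian state $\rho$ displaced by a linear function of $x$. With $\bar\rho=\Ex_\mu\rho_x$, we have
\begin{equation}
F(\sigma)\leq\Psi+\eta,\qquad\Ex_\mu f\geq\Psi-\eta,\qquad D(\bar\rho\Vert\sigma)\leq\eta,\qquad S(\bar\rho)\leq S(\sigma)+\eta.\label{eq:ensemble}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a penalized minimum.} Let $\omega_{\mathrm{vac}}=\G(|0\rangle\langle0|)$. Evaluating $K_\sigma$ on the vacuum and using $\log\Vert\omega_{\mathrm{vac}}\Vert_\alpha\geq-\beta S(\omega_{\mathrm{vac}})$ gives
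\begin{equation}
F(\sigma)\geq-\beta\log\Vert\sigma\Vert_\infty-\beta S(\omega_{\mathrm{vac}}).\label{eq:coercive}
\end{equation}
In particular, $\Psi$ is finite. Parametrize $\sigma$ by $V_\tau$ as in \eqref{eq:admissible}. If $V_\tau>V_0$ tends to infinity, so does its determinant, and hence so does the largest symplectic eigenvalue of $\sigma$. Then $\Vert\sigma\Vert_\infty\to0$ and $F(\sigma)\to\infty$. If $V_\tau$ stays bounded and $\det(V_\tau-V_0)\to0$, then $b(\sigma)\to\infty$ by \eqref{eq:trace}, because $V_0$ is the covariance of a faithful state.

So for each $\varepsilon>0$, the continuous function $F+\varepsilon b$ has an admissible minimizer $\sigma_\varepsilon$. Since $b\geq0$, we have $\Psi\leq F(\sigma_\varepsilon)\leq F(\sigma')+\varepsilon b(\sigma')$ for every admissible $\sigma'$. Thus $F(\sigma_\varepsilon)\to\Psi$ as $\varepsilon\to0$. In this limit $V_\tau$ stays in a bounded subset of $\{V\geq V_0\}$, so $\sigma_\varepsilon$ stays in a compact set of faithful Gaussian states.

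Write $\sigma=\sigma_\varepsilon$ and $K=K_\sigma$, and let $\psi$ be the maximizer given by Lemma~\ref{lem:opt} for $p=2\alpha$. Define centered Gaussian states $\rho'$, $\rho$, and $\hat\rho$ by normalizing $(K\psi)_B$, $(K\psi)_B^{\alpha}$, and $\Tr_EKK^\dagger$, respectively.

\emph{Step 2: stationarity.} We show that
\begin{equation}
V_\rho+\varepsilon V_{\hat\rho}=(1+\varepsilon)V_\sigma.\label{eq:stationary}
\end{equation}
Let $Q$ be a real symmetric quadratic form in the quadratures of $B$. If $\xi$ is a centered Gaussian vector on $B$ and further modes, the Bargmann parameters of $e^{itQ}\xi$ are analytic in $t$. By analytic continuation, $e^{tQ}\xi$ exists for small real $t$, is centered Gaussian, and is smooth in $t$. For $2\leq p<\infty$,
\begin{equation}
\frac{d}{dt}\Big|_{t=0}\log\Vert e^{tQ}\xi\Vert_p=\frac{\Tr[Q\,\xi_B^{p/2}]}{\Tr\xi_B^{p/2}}.\label{eq:derivative}
\end{equation}
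This applies also to $K$ and $\sigma^{\beta/2}$, viewed as vectors.

Put $O_t=(e^{-tQ}\sigma^{\beta/2})^\dagger$. For small $t$, both $O_tO_t^\dagger$ and $O_t^\dagger O_t$ are multiples of centered Gaussian states, and these are faithful by continuity. The polar decomposition therefore has the form
\begin{equation}
O_t=c_t\,\sigma_t^{\beta/2}U_t,\qquad c_t=\Vert e^{-tQ}\sigma^{\beta/2}\Vert_{2/\beta},
\end{equation}
with $U_t$ unitary and $\sigma_t$ a faithful centered Gaussian state that equals $\sigma$ at $t=0$. Since $O_te^{tQ}K=\sigma^{\beta/2}K=W\theta^{1/2}$, the state $\sigma_t$ is admissible and $K_{\sigma_t}=c_tU_te^{tQ}K$. Consequently,
\begin{equation}
\tfrac12\left[F(\sigma_t)+\varepsilon b(\sigma_t)\right]=(1+\varepsilon)\log c_t+\log\Vert e^{tQ}K\Vert_{2\to2\alpha}+\varepsilon\log\Vert e^{tQ}K\Vert_2 .\label{eq:curve}
\end{equation}

The map $t\mapsto e^{tQ}K$ is smooth with values in the Hilbert--Schmidt operators. So $\Vert e^{tQ}K\phi\Vert_{2\alpha}^{2\alpha}$ and its $t$-derivative are jointly continuous when $\phi$ ranges over the weakly compact unit ball. At $t=0$ the maximizer is unique up to a phase. By Danskin's theorem \cite{Danskin}, the middle term on the right of \eqref{eq:curve} is then differentiable at $0$, and its derivative can be computed with the input held at $\psi$. The derivative of \eqref{eq:curve} vanishes at the minimum $t=0$, so \eqref{eq:derivative} gives
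\begin{equation}
-(1+\varepsilon)\Tr Q\sigma+\Tr Q\rho+\varepsilon\Tr Q\hat\rho=0 .
\end{equation}
As $Q$ is arbitrary, \eqref{eq:stationary} follows.

\emph{Step 3: the ensemble.} By Gaussian integration, $K\psi_x$ is a Gaussian vector whose matrix $Z$ does not depend on $x$. Up to a phase, it equals $e^{-q(x)/2}$ times a displacement of $K\psi$, where $q$ is a real quadratic form and the displacement is linear in $x$. Let $y(x)$ be the part of this displacement that acts on $B$. Then \eqref{eq:tilt} holds with
\begin{equation}
f(x)=F(\sigma)-q(x),\qquad\rho_x=D_{y(x)}\rho D_{y(x)}^\dagger .
\end{equation}
We have $\int|\psi_x\rangle\langle\psi_x|\,dx=(2\pi)^{d_A}I$, and $K$ is Hilbert--Schmidt. Hence $q$ is positive definite, and $\hat\rho$ is the average of $D_{y(x)}\rho'D_{y(x)}^\dagger$ with density proportional to $e^{-q(x)}$. Under that density, $y(x)$ has covariance $V_{\hat\rho}-V_{\rho'}$.

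Let $\mu$ have density proportional to $e^{-q(x)/\varepsilon}$. Then $\Ex_\mu f=F(\sigma)-\varepsilon d_A$. The state $\bar\rho$ is centered Gaussian, and by \eqref{eq:stationary},
\begin{equation}
V_{\bar\rho}=V_\rho+\varepsilon(V_{\hat\rho}-V_{\rho'})=V_\sigma+\varepsilon(V_\sigma-V_{\rho'}).
\end{equation}
The states $\rho'$ and $\rho$ have the same normal modes, and $\coth t\leq\alpha\coth(\alpha t)$ for $t>0$. So $V_{\rho'}\leq\alpha V_\rho\leq\alpha(1+\varepsilon)V_\sigma$. It follows that $V_{\bar\rho}-V_\sigma\to0$ as $\varepsilon\to0$, while $\sigma$ stays in a compact set of faithful Gaussian states. All of \eqref{eq:ensemble} therefore holds for small $\varepsilon$.
\end{IEEEproof}

\bigskip
We next turn this ensemble into codes. The function $P^*$ is nonincreasing in $M$, nondecreasing in $L$, and at least $1/M$. Concatenating codes gives
\begin{equation}
P^*(n+n',MM',L+L')\geq P^*(n,M,L)\,P^*(n',M',L').\label{eq:concat}
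\end{equation}
By Fekete's lemma, for $R\geq0$ and $N>0$ the limit
\begin{equation}
E^*(R,N)\equiv\lim_{n\to\infty}-\frac1n\log P^*(n,\lceil e^{nR}\rceil,nN)
\end{equation}
exists and equals the infimum over $n$. It lies in $[0,R]$ and is midpoint convex by \eqref{eq:concat}, so it is convex and continuous. Its Legendre transform is
\begin{equation}
\Psi^*(\beta,\lambda)\equiv\sup_{R\geq0,\ N>0}\left[\beta R-\lambda N-E^*(R,N)\right].\label{eq:legendre}
\end{equation}

\begin{lemma}\label{lem:achieve}
For $0<\beta<1$ and $\lambda>0$, we have $\Psi^*(\beta,\lambda)=\Psi(\beta,\lambda)$.
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:converse} gives $\Psi^*\leq\Psi$. For the other direction, fix $\eta>0$ and take the ensemble of Lemma~\ref{lem:ensemble}. Put $\chi=S(\bar\rho)-S(\rho)$ and $M=\lceil e^{n(\chi-\eta)}\rceil$. Draw $M$ strings $(x_{m1},\dots,x_{mn})$ with independent letters from $\mu$, and set
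\begin{equation}
\varrho_m=\bigotimes_{i=1}^n\rho_{x_{mi}},\qquad v_m=\bigotimes_{i=1}^n\theta^{1/2}\psi_{x_{mi}} .
\end{equation}
The random coding theorem provides decoders $\{\Lambda_m\}$ that identify the states $\varrho_m$ with vanishing expected error. (This is trivial if $M=1$.) With $\sigma_n=\sigma^{\otimes n}$, define the spectral projectors
\begin{equation}
P=\{\sigma_n\geq e^{-n(S(\bar\rho)+2\eta)}\},\qquad P_m=\{\varrho_m\leq e^{-n(S(\rho)-\eta)}\}.
\end{equation}
We have $-\Tr\bar\rho\log\sigma\leq S(\bar\rho)+\eta$. The law of large numbers therefore gives $\Ex\Tr P\varrho_m\to1$ and $\Tr P_m\varrho_m\to1$, and it applies also to $\sum_if(x_{mi})$. By the gentle measurement lemma \cite{W99}, for all large $n$ we can fix the strings so that at least half of the messages satisfy
\begin{equation}
\Tr[P\Lambda_mP\,P_m\varrho_m]\geq\tfrac12,\qquad\sum_if(x_{mi})\geq n(\Psi-2\eta).\label{eq:good}
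\end{equation}

Now change the decoder to
\begin{equation}
\Lambda'_m=e^{-n\beta(S(\bar\rho)+2\eta)}\,\sigma_n^{-\beta/2}P\Lambda_mP\sigma_n^{-\beta/2}.
\end{equation}
The definition of $P$ ensures that $\sum_m\Lambda_m'\leq I$. We also have $\varrho_m^{1-\beta}\geq e^{n\beta(S(\rho)-\eta)}P_m\varrho_m$. So for the messages satisfying \eqref{eq:good}, the identity \eqref{eq:tilt} gives
\begin{align}
\Tr[\Lambda'_m\G^{\otimes n}(|v_m\rangle\langle v_m|)]&=e^{\sum_if(x_{mi})-n\beta(S(\bar\rho)+2\eta)}\Tr[P\Lambda_mP\varrho_m^{1-\beta}]\nonumber\\
&\geq\tfrac12e^{n(\Psi-\beta\chi-5\eta)}\geq\tfrac12M^{-\beta}e^{n(\Psi-6\eta)}.\label{eq:soft}
\end{align}

The vectors $v_m$ are not normalized and obey no cutoff. Write $v_m=\sum_{j\geq1}v_{mj}$, where $v_{mj}$ is the component with $j-1\leq H_n<j$. Since $v_m$ is $e^{-\lambda H_n/2}$ applied to a unit vector, $\Vert v_{mj}\Vert^2\leq e^{-\lambda(j-1)}$. For fixed $j$, the $v_{mj}$ are multiples of the codewords of a code with cutoff $j$. The square root of the average over $m$ of the left side of \eqref{eq:soft} is a seminorm of $(v_1,\dots,v_M)$. The triangle inequality thus gives
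\begin{equation}
\tfrac12e^{n(\Psi-6\eta)/2}\leq M^{\beta/2}\sum_{j\geq1}e^{-\lambda(j-1)/2}P^*(n,M,j)^{1/2}.\label{eq:shells}
\end{equation}
Because $E^*$ is an infimum over $n$, \eqref{eq:legendre} implies $P^*(n,M,j)\leq M^{-\beta}e^{\lambda j+n\Psi^*}$. Use this for $j\leq n^2$, and use $P^*\leq1$ for larger $j$. The right side of \eqref{eq:shells} is then at most
\begin{equation}
n^2e^{\lambda/2}e^{n\Psi^*/2}+e^{-\lambda n^2/2+O(n)}.
\end{equation}
Letting $n\to\infty$ gives $\Psi^*\geq\Psi-6\eta$, and $\eta$ is arbitrary.
\end{IEEEproof}

\bigskip
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\G$ be a nonconstant Gaussian channel with finitely many input and output modes, let $H$ be as in \eqref{eq:H}, and let $R,N>0$. Define $\Esc(R,N)$ by \eqref{eq:Esc} and \eqref{eq:Psi}.
\begin{enumerate}
\item For every $n$, every code with $M\geq e^{nR}$ messages that satisfies \eqref{eq:constraint} has
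\begin{equation}
\ps\leq\left(e^{-n\Esc(R,N)/2}+\sqrt\delta\right)^2.\label{eq:main1}
\end{equation}
\item The exponent is exact under a strict cutoff:
\begin{equation}
\lim_{n\to\infty}-\frac1n\log P^*(n,\lceil e^{nR}\rceil,nN)=\Esc(R,N).
\end{equation}
\item Let $\delta_n\in[0,1]$ satisfy $-\frac1n\log\delta_n\to\kappa\in[0,\infty]$. Let $p_n$ be the supremum of $\ps$ over codes with $\lceil e^{nR}\rceil$ messages that satisfy \eqref{eq:constraint} with $\delta=\delta_n$. Then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log p_n=\min\{\Esc(R,N),\kappa\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $\ps=\frac1M\sum_m\Vert(\Lambda_m^{1/2}\otimes I)W^{\otimes n}\rho_m^{1/2}\Vert_2^2$. Split $\rho_m^{1/2}$ into $\Pi_{nN}\rho_m^{1/2}$ and $(I-\Pi_{nN})\rho_m^{1/2}$. The triangle inequality gives
\begin{equation}
\sqrt{\ps}\leq\sqrt{P^*(n,M,nN)}+\sqrt\delta,
\end{equation}
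and Lemma~\ref{lem:converse} yields the first assertion. It also yields $E^*\geq\Esc$.

For the reverse inequality, let $(\beta,-\lambda)$ be a subgradient of the convex function $E^*$ at $(R,N)$. Then $\Psi^*(\beta,\lambda)=\beta R-\lambda N-E^*(R,N)$. The monotonicity of $E^*$ gives $\beta,\lambda\geq0$, and the bound $E^*(R',N)\leq R'$ for large $R'$ gives $\beta\leq1$. For $0<t<1$, Lemma~\ref{lem:achieve} applies at $(\beta_t,\lambda_t)=(1-t)(\beta,\lambda)+t(\frac12,1)$. By the convexity of $\Psi^*$,
\begin{align}
\Esc(R,N)&\geq\beta_tR-\lambda_tN-\Psi^*(\beta_t,\lambda_t)\nonumber\\
&\geq(1-t)E^*(R,N)+t\left[\tfrac12R-N-\Psi(\tfrac12,1)\right].
\end{align}
Letting $t\to0$ proves the second assertion.

Since $X\neq0$, any finite number of coherent states, placed far enough apart in a suitable direction, can be distinguished at the output with probability at least $1/2$. Mixing them with the vacuum, with weight $\delta_n$ on the coherent state, gives a code that satisfies \eqref{eq:constraint}. Hence $p_n\geq\max\{P^*(n,\lceil e^{nR}\rceil,nN),\delta_n/2\}$. Together with the first two assertions, this proves the third.
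\end{IEEEproof}

\bigskip
It remains to locate the rate at which the exponent becomes positive. We do this by letting $\beta$ tend to zero.

\begin{corollary}[Strong converse]\label{cor:sc}
In the setting of Theorem~\ref{thm:main}, $\Esc(R,N)>0$ if and only if $R>C(N)$. Hence, at any rate above $C(N)$, codes that satisfy \eqref{eq:constraint} with $\delta=\delta_n\to0$ have vanishing success probability.
\end{corollary}

\begin{IEEEproof}
Let $R<C(N)$. By \eqref{eq:capacity} and continuity, some Gaussian ensemble of mean energy below $N$ has Holevo information above $R$. Random coding and the law of large numbers give codes with $\ps\to1$ and $\delta_n\to0$. So \eqref{eq:main1} forces $\Esc(R,N)=0$. By continuity, this holds also at $R=C(N)$.

For the other direction, we show that for every $s>0$,
\begin{equation}
\limsup_{\beta\to0}\frac{\Psi(\beta,\beta s)}{\beta}\leq\sup_{N'\geq0}\left[C(N')-sN'\right].\label{eq:limit}
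\end{equation}
This suffices. If $R>C(N)$, take $s$ slightly larger than a supergradient of $C$ at $N$. The right side of \eqref{eq:limit} is then less than $R-sN$, so the bracket in \eqref{eq:Esc} is positive for $\lambda=\beta s$ and small $\beta$.

Fix $s$, and let $0<\beta\leq\frac12$ and $\lambda=\beta s$. Lemma~\ref{lem:achieve} and $0\leq E^*\leq R$ give
\begin{equation}
0\leq\Psi(\beta,\beta s)\leq2\beta\,\Psi(\tfrac12,\tfrac s2).\label{eq:apriori}
\end{equation}
Take the ensemble of Lemma~\ref{lem:ensemble} with $\eta=\beta^2$. Williamson's theorem shows that $S(\sigma)\leq-\log\Vert\sigma\Vert_\infty+d_B$. By \eqref{eq:ensemble}, \eqref{eq:coercive}, and \eqref{eq:apriori}, the entropy $S(\bar\rho)$ therefore stays bounded as $\beta\to0$. So do $\chi=S(\bar\rho)-S(\rho)$ and
\begin{equation}
\Ex_\mu D(\rho_x\Vert\sigma)=\chi+D(\bar\rho\Vert\sigma).\label{eq:donald}
\end{equation}

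The unit vectors $\varphi_x=\theta^{1/2}\psi_x/\Vert\theta^{1/2}\psi_x\Vert$ form a Gaussian ensemble. Let $\omega_x$ be the output for $\varphi_x$ and $N_x$ its mean energy, with averages $\bar\omega$ and $\bar N$. Taking the trace of \eqref{eq:tilt} gives
\begin{equation}
e^{f(x)}\Tr[\sigma^\beta\rho_x^{1-\beta}]=\Vert\theta^{1/2}\psi_x\Vert^2=\Vert e^{\lambda H/2}\varphi_x\Vert^{-2}\leq e^{-\lambda N_x}.
\end{equation}
Jensen's inequality in the eigenbases of the two states, and H\"older's inequality, give
\begin{equation}
e^{-tD(\rho_x\Vert\sigma)}\leq\Tr[\sigma^t\rho_x^{1-t}]\leq1\qquad(0<t<1).\label{eq:jensen}
\end{equation}
So $f(x)\leq\beta[D(\rho_x\Vert\sigma)-sN_x]$. Averaging and using \eqref{eq:ensemble}, we get
\begin{equation}
0\leq\Psi(\beta,\beta s)/\beta\leq\chi-s\bar N+2\beta.\label{eq:nearly}
\end{equation}
In particular, $\bar N$ stays bounded, and so do the covariances of $\bar\omega$ and $\omega_x$.

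It remains to compare $\chi$ with the Holevo information of the outputs $\omega_x$. The Hilbert--Schmidt operator $\rho_x^{1/2}$ purifies $\rho_x$, and the normalization of $\sigma^{\beta/2}\rho_x^{(1-\beta)/2}$ purifies $\omega_x$. By \eqref{eq:jensen}, their overlap satisfies
\begin{equation}
\frac{\Tr[\sigma^{\beta/2}\rho_x^{1-\beta/2}]}{(\Tr[\sigma^\beta\rho_x^{1-\beta}])^{1/2}}\geq e^{-\beta D(\rho_x\Vert\sigma)/2}.
\end{equation}
Hence $\Vert\rho_x-\omega_x\Vert_1\leq2\sqrt{\beta D(\rho_x\Vert\sigma)}$, and \eqref{eq:donald} gives $\Ex_\mu\Vert\rho_x-\omega_x\Vert_1\to0$.

The characteristic function of a Gaussian state has modulus $e^{-u^TVu/2}$, and two characteristic functions differ by at most the trace norm of the difference of the states. The covariances of $\rho_x$ and $\omega_x$ do not depend on $x$, and those of $\omega_x$ and $\bar\omega$ are bounded. It follows that $V_\rho-V_{\omega_0}\to0$ and $V_{\bar\rho}-V_{\bar\omega}\to0$. The entropy of a Gaussian state is uniformly continuous on bounded sets of covariances, so
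\begin{equation}
\chi=S(\bar\omega)-S(\omega_0)+o(1)\leq C(\bar N)+o(1).
\end{equation}
Substituting this into \eqref{eq:nearly} proves \eqref{eq:limit}.
\end{IEEEproof}

\bigskip
The dependence on $\delta$ in \eqref{eq:main1} is precise enough to settle the mean-energy constraint as well. The following corollary is the multimode form of \cite[Theorem~6]{ALG}, and it is deduced from the cutoff converse by the same method.

\begin{corollary}[Mean-energy constraint]\label{cor:mean}
In the setting of Theorem~\ref{thm:main}, let $R>C(N)$, and let $N_R$ solve $C(N_R)=R$. Among codes with $\lceil e^{nR}\rceil$ messages and $\frac1M\sum_m\Tr H_n\rho_m\leq nN$, the best success probability converges to $N/N_R$.
\end{corollary}

\begin{IEEEproof}
The concave nondecreasing function $C$ is unbounded because $X\neq0$. So it is strictly increasing, and $N_R$ is well defined. For $N<N'<N_R$, Markov's inequality gives \eqref{eq:constraint} with energy $N'$ and $\delta=N/N'$. By \eqref{eq:main1} and Corollary~\ref{cor:sc}, $\limsup_n\ps\leq N/N'$. For $N'>N_R$, take reliable codes of rate $R$ and mean energy at most $nN'$, and mix each codeword with the vacuum, keeping weight $N/N'$ on the codeword. These codes obey the constraint and have $\liminf_n\ps\geq N/N'$. Let $N'\to N_R$ in both bounds.
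\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have found the strong converse exponent for unassisted classical communication over every nonconstant finite-mode Gaussian channel, under an occupation constraint for a positive-definite quadratic energy. The exponent is computed from Gaussian states on a single channel use, although it governs codes with arbitrary entangled codewords. The codes that attain it are built from products of displaced pure Gaussian states projected onto an energy shell, together with time sharing.

Several finer questions remain. Our argument does not identify the subexponential factor in the success probability. Nor does it give the second-order coding rate of a phase-sensitive channel, which would require control of the output spectrum beyond its R\'enyi moments. The proof also does not cover feedback, or the multiple-access channels proposed for study in \cite{BGWW}.

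\end{document}
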